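# Derandomizing energy estimation: a threshold at four-body interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $k$, random single-qubit Pauli measurements estimate the energy of any $k$-local $n$-qubit Hamiltonian $H$ to error $\varepsilon\|H\|$ from $O(1/\varepsilon^2)$ copies of a state. We ask whether a fixed, nonadaptive list of Pauli measurements can do the same for every state. In the worst case over $H$, it can if and only if $k\le3$. For $k\le 3$, it suffices to measure $O(1/\varepsilon^2)$ copies in only $O(\log(1/\varepsilon))$ distinct bases. For $k=4$, an explicit Hamiltonian requires $\Omega(\log n)$ bases, and the worst-case number of copies at constant accuracy is $\Theta(\log n)$. We also construct lists that work for all $k$-local Hamiltonians, with post-processing that depends on $H$. For $k=2$ their optimal size is $\Theta(\log n+1/\varepsilon^2)$, and for every fixed $k$ size $O(\log^{2k-2}(n)/\varepsilon^2)$ suffices.

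## I. Introduction

A variational quantum algorithm evaluates one Hamiltonian on a long sequence of trial states. It is convenient to choose the measurements once and reuse them. They must then be reliable on every state, since the optimizer is free to move toward states whose energy they underestimate.

Suppose that each qubit of each copy is measured in the $X$, $Y$ or $Z$ basis. Random bases estimate $L$ Pauli observables of bounded weight from $O(\log(L)/\varepsilon^2)$ copies [1]. Huang, Kueng and Preskill [2] showed that the random bases can be replaced by deterministic ones without weakening this guarantee. Their main application is to energies, but their theorem controls each Pauli term separately.

For energies this distinction matters. Summing the errors of the terms gives a bound proportional to the $\ell_1$-norm of the coefficients of $H$. The sharper energy bound of Gresch and Kliesch [3] is also a weighted $\ell_1$-norm. For dense $k$-local Hamiltonians with random signs, the $\ell_1$-norm exceeds the operator norm $\|H\|$ by a factor of order $n^{(k-1)/2}$. These guarantees then need order $n^{k-1}/\varepsilon^2$ copies or more to reach error $\varepsilon\|H\|$. Random measurements need only $O(1/\varepsilon^2)$, whatever the number of qubits.

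This paper asks whether that stronger guarantee survives derandomization. The answer depends on the locality. Up to three-body interactions, derandomization costs only a constant factor. From four-body interactions on, its worst-case cost grows with $n$, although at most polylogarithmically for fixed $k$. We also show that, for two-body interactions, one explicit list of measurements serves all Hamiltonians at an *additive* cost of $O(\log n)$ copies, which is optimal.

The proofs draw on several earlier ideas. Overlapping tomography [4, 5] partitions the qubits in a few ways so that every low-weight Pauli observable gets measured. We use similar partitions, but must control the operator norm of the terms assigned to each. For this we extend to tensors the method of Rudelson and Vershynin [6] for the cut norm of random submatrices; see also Ref. [7]. The two-body result uses a trace-norm Poincaré inequality, obtained from a Hilbert–Schmidt one by taking square roots. This transfer appears in work of Ozawa [8]. Tran [9] recently applied it to quantum expanders and commutators, and Ref. [10] contains related inequalities. We need a version for diagonal sign matrices and prove it directly.

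Section II sets up the problem, and Sec. III treats random measurements. Section IV establishes the threshold. Section V considers Hamiltonians that are unknown at measurement time, and Sec. VI lists open problems. The appendices contain the examples behind the lower bounds and the remaining proofs.

## II. Statistical background

A Hamiltonian on $n\ge2$ qubits is *$k$-local* if each of its Pauli terms acts on at most $k$ qubits. No geometric locality or degree bound is assumed. Throughout, $k$ is fixed, $0<\varepsilon\le 1/4$, and implicit constants may depend on $k$.

A *setting* is a string $\mathbf p\in\{X,Y,Z\}^n$. Measuring one copy of $\rho$ in this setting produces signs $\mathbf q\in\{\pm1\}^n$. As in Ref. [2], a setting *hits* a Pauli observable if the two agree on the observable's support. A *design* is a fixed list $[\mathbf p_1,\dots,\mathbf p_M]$ of settings, one per copy, with repetitions allowed.

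A design is *$\varepsilon$-accurate for $H$* if some function $\hat E$ of the outcomes satisfies

$$
\Pr\big[\,|\hat E-\operatorname{tr}(H\rho)|\le\varepsilon\|H\|\,\big]\ge 2/3\qquad\text{for every state }\rho .
$$

Let $M_k(n,\varepsilon)$ be the least $M$ such that each $k$-local $H$ has an $\varepsilon$-accurate design of size $M$. Let $M_k^{\rm all}(n,\varepsilon)$ be the least size of a single design that is $\varepsilon$-accurate for all of them. The function $\hat E$ may depend on $H$ in both cases, and $M_k\le M_k^{\rm all}$.

We work with coefficient arrays. A *$d$-tensor* is a function $A:[n]^d\to\mathbb R$ that vanishes whenever two indices coincide. Write

$$
A(x^1,\dots,x^d)=\sum_{\mathbf i}A(\mathbf i)\,x^1_{i_1}\cdots x^d_{i_d},\qquad
\|A\|_\square=\max_{x^1,\dots,x^d\in[-1,1]^n}A(x^1,\dots,x^d).
$$

Together with a word $\mathbf a\in\{X,Y,Z\}^d$, it defines the operator $H_{A,\mathbf a}=\sum_{\mathbf i}A(\mathbf i)\,\sigma^{a_1}_{i_1}\cdots\sigma^{a_d}_{i_d}$.

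**Lemma 1** (Components). *Every $k$-local $H$ is a multiple of the identity plus one operator $H_{A,\mathbf a}$ for each word $\mathbf a$ of length $1\le d\le k$, where each tensor obeys $\|A\|_\square=O(\|H\|)$.*

Comparisons of this kind are standard in the study of product states [11]; Appendix B.1 gives a proof. There are $O(1)$ components, so we can estimate them separately.

A *block of size $S$ and range $\Lambda$* for $H_{A,\mathbf a}$ consists of settings $\mathbf p_1,\dots,\mathbf p_S$ and functions $g_s$ of their outcomes such that $|g_s|\le\Lambda$ and

$$
\frac1S\sum_{s=1}^S\mathbb E\,g_s(\mathbf q_s)=\operatorname{tr}(H_{A,\mathbf a}\rho)\qquad\text{for every }\rho .
$$

To *run a block with budget $m$*, repeat it $\lceil m/S\rceil$ times and average the results. This uses at most $m+S$ copies and gives an unbiased estimate of variance at most $\Lambda^2/m$.

## III. Randomized Pauli measurements

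Given a setting and its outcome, define

$$
g=3^dA(x^1,\dots,x^d),\qquad x^r_j=\mathbf q[j]\,\mathbf 1\{\mathbf p[j]=a_r\}. \tag{1}
$$

This is the classical-shadow estimate [1] of $H_{A,\mathbf a}$. A uniformly random setting hits each term with probability $3^{-d}$, so $\mathbb E\,g=\operatorname{tr}(H_{A,\mathbf a}\rho)$. Also $|g|\le3^d\|A\|_\square$, and therefore

$$
\|H_{A,\mathbf a}\|\le3^d\|A\|_\square. \tag{2}
$$

By Lemma 1 and Chebyshev's inequality, $O(1/\varepsilon^2)$ random settings achieve error $\varepsilon\|H\|$. Here the probability includes the choice of settings. A particular draw may fail badly on some states.

Some tensors need no randomness at all. Given a coloring $c:[n]\to[t]$ of the qubits, call a tuple *rainbow* if its entries have distinct colors.

**Lemma 2** (Rainbow terms). *If $A$ is supported on rainbow tuples, then $H_{A,\mathbf a}$ has a block of size at most $(3t)^d$ and range $3^d\|A\|_\square$. The settings depend only on $c$ and $d$.*

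The block assigns bases to the color classes in a $d$-wise independent way and applies Eq. (1); see Appendix B.1. The difficulty lies in the terms that are not rainbow.

## IV. Derandomized measurements for a known Hamiltonian

The *pattern* of a tuple under $c$ is the partition $\pi$ of the positions $[d]$ into groups of equal color. Let $A^\pi$ be the restriction of $A$ to tuples with pattern $\pi$. A random coloring makes most patterns negligible in norm.

**Lemma 3** (Random colorings). *Let $d\ge2$, let $\pi$ have at most one singleton group, and let $c:[n]\to[t]$ be uniformly random. Then every $d$-tensor obeys*

$$
\mathbb E\,\|A^\pi\|_\square\le C_d\,t^{-1/2}\,\|A\|_\square ,
$$

*where $C_d$ depends only on $d$.*

For $d\le3$, every pattern other than the rainbow one has at most one singleton. So a constant number of settings captures $A$ up to a remainder of much smaller norm, and we can repeat the construction on that remainder.

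For $d=4$ there is one more type of pattern: a pair and two singletons. It can remain large under every coloring. The two singletons can form an address that selects a pair of qubits, including any pair that the coloring fails to separate. Appendix A.1 turns this into a lower bound.

To handle this pattern we must separate all pairs. Fix cuts $u^1,\dots,u^N\in\{\pm1\}^n$ such that

$$
\#\{\ell: u^\ell_i\ne u^\ell_j\}\ge N/4\qquad\text{for all }i\ne j. \tag{3}
$$

This is a binary code with $n$ words and relative distance $1/4$. The greedy Gilbert–Varshamov construction finds one with $N=\lceil6\log_2n\rceil$ in time polynomial in $n$.

**Lemma 4** (Fixed cuts). *Under condition (3), every 2-tensor can be written as $A=\frac1N\sum_\ell B_\ell$, where $B_\ell(i,j)=0$ unless $u^\ell_i\ne u^\ell_j$, and $\|B_\ell\|_\square\le4000\,\|A\|_\square$.*

The lemma does not provide $B_\ell$ as a linear function of $A$. We therefore apply it after reading the outcomes on the singletons, which gives the following statement.

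**Lemma 5** (One unseparated pair). *Let $A$ be a $d$-tensor, $d\ge2$, supported on $I\times I\times I_3\times\dots\times I_d$ for pairwise disjoint sets $I,I_3,\dots,I_d$. Then $H_{A,\mathbf a}$ has a block of size $2N$ and range $8000\|A\|_\square$. The settings depend only on these sets, the cuts and $\mathbf a$.*

Call a pattern *good* if it is rainbow or consists of one pair and two singletons. For $d\le4$, Lemma 3 covers all other patterns. We run the following procedure on each component of $H$, with large constants $t$ and $\kappa$.

> **Algorithm 1** (Repeated coloring)
>
> **Input:** a $d$-tensor $A$ with $d\le4$, a word $\mathbf a$, and an accuracy $\varepsilon$.
>
> Set $R_0=A$ and $J=\lceil\log_2(\kappa/\varepsilon)\rceil$. For $j=1,\dots,J$:
>
> 1. Draw a fresh uniformly random coloring $c_j:[n]\to[t]$.
> 2. Build blocks for the part of $R_{j-1}$ with good patterns. Use Lemma 2 for the rainbow part. Use Lemma 5 for each choice of the paired positions and of three distinct colors.
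> 3. Give each block the budget $\kappa2^{-j}/\varepsilon^2$.
> 4. Let $R_j$ be the remaining part of $R_{j-1}$.
>
> **Output:** all the blocks with their budgets. The final remainder $R_J$ is ignored.

The colorings are drawn once. If the draw is successful, the resulting fixed design works on all states.

**Theorem 1** (Threshold at four-body interactions).

*(a) For $k\le3$, $M_k(n,\varepsilon)=\Theta(1/\varepsilon^2)$. The upper bound is attained with $O(\log(1/\varepsilon))$ distinct settings.*

*(b) For $k\ge4$, $M_k(n,\varepsilon)=\Omega(\log n+1/\varepsilon^2)$. For an explicit 4-local Hamiltonian, every $\varepsilon$-accurate design has at least $\frac12\log_3n-O(1)$ distinct settings.*

*(c) $M_4(n,\varepsilon)=O(\log n\,\log(1/\varepsilon)+1/\varepsilon^2)$.*

*For each given $H$, Algorithm 1 produces the designs in (a) and (c) with probability at least $0.9$.*

The proof is in Appendix B.5. For $k=4$ the two bounds agree up to constants when $\varepsilon$ is constant and when $\varepsilon\le1/\log n$. In between they differ by at most a factor $O(\log\log n)$. For $k=2,3$ and $n\ge1/\varepsilon$, the number of distinct settings in (a) also has optimal order; see Appendix A.2.

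## V. Derandomized measurements for an unknown Hamiltonian

Random measurements can be taken before the Hamiltonian is specified. One might try to keep this feature by freezing a random design and continuing to use Eq. (1). This fails: with fewer than $n/2-1$ distinct settings, that estimator has bias $\Omega(\|H\|)$ for some 2-local $H$ (Appendix A.3). The post-processing from Lemma 4 needs exponentially fewer settings.

**Theorem 2** (All two-body Hamiltonians). *We have $M_2^{\rm all}(n,\varepsilon)=\Theta(\log n+1/\varepsilon^2)$. More generally, an explicit design of size $O(\log n+\log(2L/\delta)/\varepsilon^2)$ estimates any $L$ two-local Hamiltonians $H_1,\dots,H_L$, chosen independently of the outcomes, to errors $\varepsilon\|H_i\|$ with joint probability at least $1-\delta$.*

Taking the $H_i$ to be all Pauli observables of weight at most two recovers the scaling $O(\log(n)/\varepsilon^2)$ of Ref. [2]. Theorem 2 allows arbitrary sums of these observables and charges only for their operator norms. Its post-processing can be found by semidefinite programming.

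For larger $k$, a variant of the digit partitions of Refs. [4, 5] gives a polylogarithmic bound.

**Theorem 3** (All $k$-body Hamiltonians). *For fixed $k$ and fixed $\gamma>0$, explicit designs give*

$$
M_k^{\rm all}(n,\varepsilon)=O\big(\log^{2k-2}(n)/\varepsilon^2\big)
\qquad\text{and}\qquad
M_k^{\rm all}(n,\varepsilon)=O_\gamma\big(n^\gamma+1/\varepsilon^2\big).
$$

Both theorems are proved in Appendix B.6.

## VI. Conclusion and outlook

When error is measured against the operator norm, fixed Pauli measurements match the worst-case scaling of random ones exactly up to three-body interactions. At four-body interactions and constant accuracy, the price is $\Theta(\log n)$. For every fixed locality it is at most polylogarithmic, whereas term-by-term guarantees allow a polynomial price.

Several questions remain open. We do not know whether $O(\log n+1/\varepsilon^2)$ copies suffice for a known Hamiltonian with $k\ge4$, or for an unknown one with $k\ge3$. Algorithm 1 finds its design by sampling, and we give no efficient way to certify a draw or to replace it by conditional expectations in the manner of Ref. [2]. Our constants are large, so the results describe scaling and do not establish an advantage on small instances. Finally, fermion-to-qubit encodings of molecules produce terms whose weight grows with $n$, and these lie outside our assumptions.

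## Appendix A: Illustrative examples

### A.1 A four-body Hamiltonian with an address register

Let $n\ge20$ and $r=\lfloor\sqrt{n/5}\rfloor$, and let $K$ be the least power of two with $K\ge r^2$. Use $r$ data qubits and two address registers of $K$ qubits each. This takes $r+2K\le5r^2\le n$ qubits; any others are idle.

Assign distinct rows $f_{ij}\in\{\pm1\}^K$ of a Hadamard matrix to the ordered pairs $i\ne j$ of data qubits. Let $F_{ij}=\frac1K\sum_bf_{ij}[b]\,Z_b$ act on the first address register, and let $F'_{ij}$ be the same operator on the second. Define

$$
H=\sum_{i\ne j}X_iZ_j\otimes F_{ij}\otimes F'_{ij}.
$$

This Hamiltonian is 4-local and block diagonal in the computational basis of the address registers. For basis states with sign vectors $y,y'$, the Cauchy–Schwarz and Bessel inequalities bound the norm of the block by

$$
K^{-2}\sum_{i\ne j}|\langle f_{ij},y\rangle|\,|\langle f_{ij},y'\rangle|\le1 .
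$$

Hence $\|H\|\le1$.

Consider a design with $S<\log_3r$ distinct settings. By the pigeonhole principle, two data qubits $i\ne j$ are measured in the same basis in every setting. So $X_iZ_j$ is never hit, and the states

$$
\rho_\pm=2^{-r}(\mathbb 1\pm X_iZ_j)\otimes|f_{ij}\rangle\langle f_{ij}|\otimes|f_{ij}\rangle\langle f_{ij}|
$$

produce identical outcome distributions. Their energies are $\pm1$. No estimator can be within $1/4$ of the energy with probability $2/3$ on both states, however often the settings are repeated. Thus $S\ge\log_3r=\frac12\log_3n-O(1)$ is necessary.

### A.2 An all-to-all two-body Hamiltonian

Let $H=\sum_{i\ne j}X_iZ_j$, so that $\|H\|\le n^2$. In a design with $S$ distinct settings, some set of $m\ge n/3^S$ qubits always shares a common basis. If $m=1$, then $S\ge\log_3n$. Otherwise split this set into two parts whose sizes differ by at most one.

Define $\rho_\pm$ by drawing a uniform sign $s$, preparing $X=s$ on the first part and $Z=\pm s$ on the second, and leaving all other qubits maximally mixed. Each setting reveals the sign of at most one part, so the two states are indistinguishable. Their energies are $\pm\lfloor m^2/4\rfloor$, and $\lfloor m^2/4\rfloor\ge m^2/5$. Accuracy therefore requires $m^2/5\le\varepsilon n^2$. In both cases,

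$$
S\ge\min\{\log_3n,\ \log_9(1/(5\varepsilon))\}.
$$

### A.3 Frozen classical shadows (non-example)

Take any design of size $M$ with $S\le n/2-1$ distinct settings, and set

$$
Q_{ij}=1-\frac9M\sum_{m=1}^M\mathbf 1\{\mathbf p_m[i]=X\}\,\mathbf 1\{\mathbf p_m[j]=Z\}.
$$

This matrix has unit diagonal and rank at most $S+1$. Let $\Pi$ be the orthogonal projector onto its column space, and let $A$ be $\Pi/n$ with its diagonal removed. Both $\Pi$ and its diagonal part lie between $0$ and $\mathbb 1$. So $A$ has operator norm at most $1/n$, and $\|A\|_\square\le1$. By Eq. (2), $H=\sum_{i\ne j}A_{ij}X_iZ_j$ has norm at most $9$.

Prepare every qubit with Bloch vector $(1,0,1)/\sqrt2$. In expectation, the average of Eq. (1) over the design underestimates the energy by

$$
\frac12\sum_{i,j}A_{ij}Q_{ij}=\frac{\operatorname{tr}(\Pi Q)-\operatorname{tr}\Pi}{2n}\ge\frac{n-S-1}{2n}\ge\frac14\ge\frac{\|H\|}{36}.
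$$

## Appendix B: Additional details and proofs

We repeatedly use two properties of $\|\cdot\|_\square$.

- **(P1)** Multiplying $A(\mathbf i)$ by $f(i_r)$, where $|f|\le1$, does not increase the norm.
- **(P2)** For colorings $c,c'$, multiplying by $\mathbf 1\{c(i_r)=c'(i_s)\}$ does not increase the norm. Multiplying by $\mathbf 1\{c(i_r)\ne c'(i_s)\}$ at most doubles it.

The first is immediate. The second follows from it, because the equality indicator equals $\mathbb E\,\eta(c(i_r))\,\eta(c'(i_s))$ for independent uniform signs $\eta$ on the colors.

### B.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Replace each $\sigma_j^a$ in the Pauli expansion of $H$ by a real variable $z_{j,a}$. This gives a polynomial $h=\sum_{d\le k}h_d$, with $h_d$ homogeneous of degree $d$.

For $z\in[-1,1]^{3n}$ and $|s|\le1/\sqrt3$, the number $h(sz)=\sum_ds^dh_d(z)$ is the energy of a product state. It is therefore bounded in absolute value by $\|H\|$. Interpolating at $k+1$ fixed values of $s$ gives $|h_d(z)|=O(\|H\|)$.

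For independent uniform signs $\theta_r$, the symmetric $d$-linear form associated with $h_d$ is

$$
(z^1,\dots,z^d)\mapsto\frac1{d!}\,\mathbb E\big[\theta_1\cdots\theta_d\,h_d(\theta_1z^1+\dots+\theta_dz^d)\big].
$$

By homogeneity, it is also $O(\|H\|)$ on the cube. Restricting its $r$-th argument to the coordinates $(j,a_r)$ yields a $d$-tensor of norm $O(\|H\|)$. The entry at a tuple $\mathbf i$ of distinct qubits is $1/d!$ times the coefficient of $\sigma^{a_1}_{i_1}\cdots\sigma^{a_d}_{i_d}$ in $H$. Summing over words and tuples counts each term $d!$ times, which proves the decomposition. ∎

*Proof of Lemma 2.* Identify the colors with distinct elements of a field $\mathbb F$ of characteristic 3 with $t\le|\mathbb F|\le3t$. Fix a surjective linear map $\tau:\mathbb F\to\mathbb F_3$, and identify $\mathbb F_3$ with $\{X,Y,Z\}$. For each polynomial $f$ over $\mathbb F$ of degree less than $d$, use the setting $\mathbf p[j]=\tau(f(c(j)))$ and the function (1).

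The values of a uniformly random $f$ at $d$ distinct points are independent and uniform. So exactly a $3^{-d}$ fraction of these settings hits each rainbow term. ∎

### B.2 Proof of Lemma 3

We use two standard facts about independent uniform signs $\theta$. The first is Khintchine's inequality [12], in its iterated form: for a real array $B$ of order $m$,

$$
\Big(\sum_{\mathbf i}B(\mathbf i)^2\Big)^{1/2}\le2^{m/2}\,\mathbb E\,|B(\theta^1,\dots,\theta^m)|. \tag{4}
$$

The second combines symmetrization with the contraction principle [13, Eq. (4.20)]. For independent random functions $v_j(s)$ on a finite set, independent of the signs,

$$
\mathbb E\max_s\sum_j|v_j(s)|\le\max_s\sum_j\mathbb E|v_j(s)|+2\,\mathbb E\max_s\sum_j\theta_jv_j(s). \tag{5}
$$

By multilinearity, all maxima below can be taken over sign vectors.

*Decoupling.* Normalize $\|A\|_\square=1$. Let $\delta_\pi(\mathbf i)$ indicate that the colors are constant on each group of $\pi$. By (P2), $\|A^\pi\|_\square\le2^{d^2}\|\delta_\pi A\|_\square$.

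Give every qubit an independent uniform role in $[d]$. Let $A'$ be the restriction of $A$ to tuples in which $i_r$ has role $r$ for every $r$. Then $\|A'\|_\square\le1$. Since $A$ vanishes on repeated indices, $A=d^d\,\mathbb EA'$. By convexity, it suffices to bound $\mathbb E\|\delta_\pi A'\|_\square$ for fixed roles.

Different positions now involve disjoint sets of qubits. We may therefore use independent colorings $c_1,\dots,c_d$ at the $d$ positions without changing the distribution of $T=\delta_\pi A'$.

Reorder the positions so that those in nonsingleton groups are $1,\dots,d'$, where $d'\in\{d-1,d\}$. For independent uniform sign vectors $\theta^r$, put

$$
\Phi_r=\mathbb E\max_{x^{r+1},\dots,x^d}T(\theta^1,\dots,\theta^r,x^{r+1},\dots,x^d).
$$

We must bound $\Phi_0=\mathbb E\|T\|_\square$.

*Replacing one maximum by random signs.* We claim that

$$
\Phi_{r-1}\le\sqrt{2/t}+2\Phi_r\qquad(1\le r\le d'). \tag{6}
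$$

Condition on everything except $c_r$ and $\theta^r$, and write $s=(x^{r+1},\dots,x^d)$. Let $e_j$ be the $j$-th coordinate vector. Let $v_j(b,s)$ be the value of $T(\theta^1,\dots,\theta^{r-1},e_j,s)$ when $c_r(j)=b$. This value does not depend on the rest of $c_r$.

Maximizing over $x^r$ gives $\sum_j|v_j(c_r(j),s)|$, whose summands are independent. Apply Eq. (5). After removing the conditioning, its last term is $2\Phi_r$. By Cauchy–Schwarz and Eq. (4), its first term is the maximum over $s$ of

$$
\frac1t\sum_{j,b}|v_j(b,s)|\le\sqrt{\frac2t}\ \mathbb E_\eta\sum_j\Big|\sum_b\eta(b)\,v_j(b,s)\Big|,
$$

where $\eta$ is a uniform sign function on $[t]$.

Choose another position $r'$ in the group of $r$. The inner sum equals $T_\eta(\theta^1,\dots,\theta^{r-1},e_j,s)$, where $T_\eta$ is $A'$ multiplied by $\eta(c_{r'}(i_{r'}))$ and by the color equalities of $\pi$ that do not involve $r$. Properties (P1) and (P2) give $\|T_\eta\|_\square\le1$. So the sum over $j$ is at most $1$, which proves Eq. (6).

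*The last position.* If $d'=d$, then $\Phi_{d'}=0$. If $d'=d-1$, the remaining maximum is an $\ell_1$-norm. Orthogonality of the sign products and $\mathbb E\,\delta_\pi(\mathbf i)\le1/t$ give

$$
\Phi_{d-1}=\sum_l\mathbb E|T(\theta^1,\dots,\theta^{d-1},e_l)|
\le t^{-1/2}\sum_l\Big(\sum_{\mathbf i\in[n]^{d-1}}A'(\mathbf i,l)^2\Big)^{1/2}.
$$

By Eq. (4), the last sum is at most $2^{(d-1)/2}\,\mathbb E\sum_l|A'(\theta^1,\dots,\theta^{d-1},e_l)|\le2^{(d-1)/2}$. Iterating Eq. (6) now gives $\Phi_0=O_d(t^{-1/2})$. ∎

### B.3 Proof of Lemma 4

Let $U_\ell=\operatorname{diag}(u^\ell)$. Write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert–Schmidt and operator norms. Superscripts ${\rm d}$ and ${\rm o}$ denote the diagonal and off-diagonal parts of a matrix.

*A trace-norm inequality.* We first show that every real matrix $V$ with zero diagonal satisfies

$$
\|V\|_1\le\frac{1000}N\sum_\ell\|V-U_\ell VU_\ell\|_1. \tag{7}
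$$

Normalize $\|V\|_1=1$, and take a polar decomposition $V=W|V|$ with $W$ orthogonal. Put $F=|V|^{1/2}$ and $G=WF$. Then $V=GF$ and $\|F\|_2=\|G\|_2=1$.

Fix $U=U_\ell$ and let $\beta=\|V-UVU\|_1$. The Hilbert–Schmidt inner product of $WUF$ and $UG$ is $\operatorname{tr}(W^TUVU)\ge1-\beta$. Hence

$$
\|UG-WUF\|_2\le\sqrt{2\beta}.
$$

The identity

$$
|V|-U|V|U=W^T(V-UVU)+W^T(UG-WUF)FU
$$

then shows that its left side has trace norm at most $\beta+\sqrt{2\beta}$.

The Powers–Størmer inequality [14] states that $\|P^{1/2}-Q^{1/2}\|_2^2\le\|P-Q\|_1$ for positive semidefinite $P,Q$. With $\varphi(\beta)=(\beta+\sqrt{2\beta})^{1/2}$, it gives $\|F-UFU\|_2\le\varphi(\beta)$. It follows that

$$
\|G-UGU\|_2\le\|WFU-WUF\|_2+\|WUF-UG\|_2\le\varphi(\beta)+\sqrt{2\beta}.
$$

For any matrix $Q$, the $(i,j)$ entry of $Q-U_\ell QU_\ell$ is $2Q_{ij}$ when $u^\ell_i\ne u^\ell_j$. Condition (3) therefore implies

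$$
\|Q^{\rm o}\|_2^2\le\frac1N\sum_\ell\|Q-U_\ell QU_\ell\|_2^2 .
$$

Let $\bar\beta$ be the average of $\beta$ over $\ell$. Concavity of $\varphi^2$ and Minkowski's inequality give

$$
\|F^{\rm o}\|_2\le\varphi(\bar\beta),\qquad\|G^{\rm o}\|_2\le\varphi(\bar\beta)+\sqrt{2\bar\beta}.
$$

Now $V=G^{\rm d}F^{\rm d}+R$, where $R=G^{\rm o}F+G^{\rm d}F^{\rm o}$. Since $V$ has zero diagonal, $V=R-R^{\rm d}$. Taking the diagonal part does not increase the trace norm, so

$$
1\le2\|R\|_1\le2\big(\|G^{\rm o}\|_2+\|F^{\rm o}\|_2\big)\le4\varphi(\bar\beta)+2\sqrt{2\bar\beta}.
$$

The right side is less than $0.95$ if $\bar\beta\le10^{-3}$. This proves Eq. (7).

*Duality.* Consider the set

$$
\mathcal K=\Big\{\frac1N\sum_\ell(Q_\ell-U_\ell Q_\ell U_\ell):\ \|Q_\ell\|\le1000\text{ for all }\ell\Big\}.
$$

It is a compact convex subset of the zero-diagonal matrices. Its support function at $V$ is the right side of Eq. (7). The set of zero-diagonal matrices of operator norm at most $1$ has support function at most $\|V\|_1$. By Eq. (7), that set is contained in $\mathcal K$.

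*Factorization.* Grothendieck's theorem [15] states that every real matrix factors as $A=D_1A'D_2$, with $D_1,D_2$ nonnegative diagonal, $\operatorname{tr}D_1^2=\operatorname{tr}D_2^2=1$, and $\|A'\|\le2\|A\|_\square$. Set to zero the rows and columns of $A'$ that have zero weight. This does not increase its norm, and $A'$ then has zero diagonal.

By the previous step, $A'=\frac1N\sum_\ell(Q_\ell-U_\ell Q_\ell U_\ell)$ with $\|Q_\ell\|\le2000\|A\|_\square$. Define

$$
B_\ell=D_1(Q_\ell-U_\ell Q_\ell U_\ell)D_2.
$$

These matrices have the required average and supports. Each $D_i$ maps $[-1,1]^n$ into the Euclidean unit ball, so $\|B_\ell\|_\square\le2\|Q_\ell\|\le4000\|A\|_\square$. ∎

Finding the weights $D_i^2$ and then the matrices $Q_\ell$ are both semidefinite programs of polynomial size.

### B.4 Proof of Lemma 5

There is one setting for each $\ell\in[N]$ and $s\in\{\pm1\}$. For $r\ge3$, it measures all of $I_r$ in the basis $a_r$. It measures $j\in I$ in the basis $a_1$ if $u_j^\ell=s$, and in the basis $a_2$ otherwise. Other qubits are measured in $Z$ and ignored.

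Let $y=(y^3,\dots,y^d)$ be the outcomes on $I_3,\dots,I_d$, each extended by zeros, and let $\Pi_y$ be the corresponding projector. These projectors are the same in all $2N$ settings. When $d=2$, the list $y$ is empty and $\Pi_y=\mathbb 1$.

The 2-tensor $A_y=A(\cdot,\cdot,y^3,\dots,y^d)$ has norm at most $\|A\|_\square$. For each $y$, fix a decomposition $A_y=\frac1N\sum_\ell B_{y,\ell}$ from Lemma 4. By (P1), we may restrict every $B_{y,\ell}$ to $I\times I$.

Let $x^1$ and $x^2$ be the outcomes on the parts of $I$ where $u^\ell=s$ and $u^\ell=-s$, again extended by zeros. Put $g_{\ell,s}=2B_{y,\ell}(x^1,x^2)$. Then $|g_{\ell,s}|\le8000\|A\|_\square$, and

$$
\mathbb E\,g_{\ell,s}=2\sum_y\ \sum_{i,j:\ u_i^\ell=s,\ u_j^\ell=-s}B_{y,\ell}(i,j)\operatorname{tr}\big(\rho\,\Pi_y\,\sigma_i^{a_1}\sigma_j^{a_2}\big).
$$

Averaging over $s$ and $\ell$ gives $\sum_y\sum_{i,j}A_y(i,j)\operatorname{tr}(\rho\,\Pi_y\,\sigma_i^{a_1}\sigma_j^{a_2})$. For $i_r\in I_r$, we have

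$$
\sum_yy^3_{i_3}\cdots y^d_{i_d}\,\Pi_y=\sigma^{a_3}_{i_3}\cdots\sigma^{a_d}_{i_d}.
$$

So the average equals $\operatorname{tr}(H_{A,\mathbf a}\rho)$. ∎

### B.5 Proof of Theorem 1

*Upper bounds.* Normalize $\|H\|=1$, and apply Algorithm 1 to each component from Lemma 1. For $d\le4$, every pattern that is not good has at most one singleton. By Lemma 3, we can fix the constant $t$ so that

$$
\mathbb E\big[\,\|R_j\|_\square\ \big|\ R_{j-1}\big]\le\tfrac14\|R_{j-1}\|_\square .
$$

The sum of $2^j\|R_j\|_\square$ over all $j$ and all components therefore has expectation $O(1)$. By Markov's inequality, with probability at least $0.9$ all components satisfy

$$
\|R_j\|_\square\le C\,2^{-j}\qquad(0\le j\le J)
$$

for an absolute constant $C$. This event does not involve $\rho$. Fix colorings for which it holds.

The difference $R_{j-1}-R_j$ consists of its rainbow part and, when $d=4$, at most $6t^3$ further tensors. After reordering positions, each of these has the form required by Lemma 5, with $I,I_3,I_4$ distinct color classes. By (P1) and (P2), every piece has norm $O(2^{-j})$. Round $j$ thus has $O(1)$ blocks of range $O(2^{-j})$.

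Let $\hat E$ be the identity coefficient of $H$ plus the sum of all block estimates. The blocks use separate copies, so

$$
\operatorname{Var}\hat E=\sum_{j=1}^JO(4^{-j})\,\frac{2^j\varepsilon^2}{\kappa}=O(\varepsilon^2/\kappa).
$$

The bias comes only from the remainders $R_J$. By Eq. (2), it is $O(2^{-J})=O(\varepsilon/\kappa)$ on every state. For a large constant $\kappa$, the bias is at most $\varepsilon/2$ and the variance is at most $\varepsilon^2/12$. Chebyshev's inequality then shows that the design is $\varepsilon$-accurate.

The budgets sum to $O(1/\varepsilon^2)$, and there are $O(\log(1/\varepsilon))$ blocks. Each block has size $O(1)$ for $k\le3$ and size $O(\log n)$ for $k=4$. This proves the upper bounds in (a) and (c).

*Lower bounds.* Take $H=Z_1$ and the states $2^{-n}(\mathbb 1\pm2\varepsilon Z_1)$. Accurate estimation distinguishes two coins with means $\pm2\varepsilon$, which requires $\Omega(1/\varepsilon^2)$ copies. Appendix A.1 supplies the bound on settings in (b), and hence the term $\log n$. ∎

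### B.6 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* For the three one-body components, use Lemma 2 with a single color. For the nine two-body components, use Lemma 5 with $d=2$ and $I=[n]$. These blocks have size $O(\log n)$ and range $O(\|H\|)$, and their settings do not depend on $H$.

Run each block with a budget equal to a large constant times $\log(2L/\delta)/\varepsilon^2$. Each estimate is an unbiased average of independent bounded variables. Hoeffding's inequality and a union bound over components and Hamiltonians give the upper bound.

Conversely, a design with fewer than $\log_3n$ distinct settings always measures some two qubits $i\ne j$ in a common basis. It cannot distinguish the states $2^{-n}(\mathbb 1\pm X_iZ_j)$, so it is not accurate for $X_iZ_j$. The bound $\Omega(1/\varepsilon^2)$ was proved in Appendix B.5. ∎

*Proof of Theorem 3.* Fix an integer $q\ge2$, let $D=\lceil\log_qn\rceil$, and label the qubits by distinct strings in $[q]^D$. One-body components are handled as above. Consider a component $A$ of order $2\le d\le k$.

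For a tuple of distinct qubits, let $\lambda_{rs}$ be the first digit at which the labels of $i_r$ and $i_s$ differ. The table $\lambda=(\lambda_{rs})_{r<s}$ contains at most $d-1$ distinct values. Indeed, each value marks a strict refinement of the partition of $[d]$ by label prefixes. So only $O(D^{d-1})$ tables occur.

Let $A_\lambda$ be the restriction of $A$ to tuples with table $\lambda$. This restriction imposes one equality of prefixes and one inequality of digits for each pair of positions. By (P2), $\|A_\lambda\|_\square\le2^{d^2}\|A\|_\square=O(\|H\|)$.

Color each qubit by its digits at the places listed in $\lambda$. This uses at most $q^{d-1}$ colors and makes every tuple in the support of $A_\lambda$ rainbow. Lemma 2 gives a block of size $O(q^{k^2})$ and range $O(\|H\|)$, whose settings do not depend on $H$.

There are $O(D^{k-1})$ blocks in total. Run each with budget $\kappa D^{k-1}/\varepsilon^2$. Their estimates and the identity coefficient add up to an unbiased estimate of the energy, with variance $O(\varepsilon^2\|H\|^2/\kappa)$. For a large constant $\kappa$, the design is $\varepsilon$-accurate for every $k$-local $H$. Its size is

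$$
O\big(D^{2k-2}/\varepsilon^2+D^{k-1}q^{k^2}\big).
$$

Taking $q=2$ gives the first bound. Taking $q=\lceil n^{\gamma/k^2}\rceil$ makes $D=O_\gamma(1)$ and gives the second. ∎
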